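\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
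\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CEPI}{C_{\mathrm{EPI}}}
\newcommand{\CSV}{C_{\mathrm{SV}}}
\newcommand{\CU}{C_{\mathrm{U}}}

\begin{document}

\title{Volume-Based Lower Bounds with Optimal Gaps to the Capacity of the
Gaussian Channel Under Compact Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian channel under pointwise additive input constraints,
memoryless or with a sliding window, whose sets of admissible vectors are
nonempty and compact. Merhav and Shamai derived two classes of lower bounds on
its capacity, one from the entropy power inequality (EPI) and the volume of the
admissible set, and one from the mutual information of the uniform input. Both
can be arbitrarily far from capacity. We strengthen each of them to a
two-sided result with the best possible constant.

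First, we replace the volume by a soft volume, which also counts the points
near the admissible set. The resulting bound is never below the EPI bound, and
it is within half a bit of capacity at every signal-to-noise ratio, whether or
not the constraints are convex and whether the alphabet is continuous or
discrete. The half bit cannot be reduced.
Second, for convex admissible sets with nonempty interior, we prove a family
of entropy inequalities for the uniform input, the first member of which is
the EPI. It implies that the uniform input loses at most $1/e$ nat
($0.531$ bit) per input symbol, on every linear Gaussian channel. This constant
is already sharp for one convex sliding-window constraint in white noise.\\

\noindent
{\bf Index Terms:} Gaussian channel, channel capacity, sliding-window
constraints, entropy power inequality, volume exponent, uniform input.
\end{abstract}

\section{Introduction}

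The capacity of the Gaussian channel has a closed form under an average power
constraint, and under hardly any other. Shannon \cite{Shannon} therefore
treated a peak constraint by means of a bound based on the entropy power
inequality (EPI). Smith \cite{Smith} later showed that the optimal
peak-limited input is discrete, and analytic upper bounds for intervals and
balls were found in \cite{McK,TKB}. For finite constellations, the main
analytic tool is the lower bound of Ozarow and Wyner \cite{OW} and its
extensions \cite{DGPS}.

Less is known when the constraint couples different symbols. Jog and
Anantharam \cite{JA} bounded the capacity of an energy harvesting channel from
below by the volume of the admissible set, and from above by the volume of a
neighborhood of that set (see also \cite{FFMB}). The bounds of \cite{DGSP} for
vector channels have a gap that depends on the shape of the set. Mourtada
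\cite{Mourtada} characterized the capacity of an arbitrary set, in the form of
a minimax redundancy, up to universal multiplicative constants.

Merhav and Shamai \cite{MS} proposed a unified treatment of constraints of the
form
\begin{equation}
\label{constraints}
\sum_{t=m}^n\phi_j(x_{t-m+1},\ldots,x_t)\le n\Gamma_j,\qquad j=1,\ldots,k,
\end{equation}
which include limits on power, amplitude, correlations, sign changes and run
lengths. Their first bound is
\begin{equation}
\label{epibound}
C(\bGamma)\ge\CEPI(\bGamma)\dfn
\frac12\log\left[1+\frac{e^{2v(\bGamma)}}{2\pi e\sigma^2}\right],
\end{equation}
where $v(\bGamma)$ is the exponential growth rate of the volume of the
admissible set. Their second class of bounds estimates the information rate
$\CU(\bGamma)$ of the uniform input. For $m\ge2$, it is only outlined. No
guarantee on the distance from capacity is given for either class.

In this work, we improve both classes, assuming only that the admissible sets
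are nonempty and compact. Our first result is a bound $\CSV$, based on a soft
version of the volume, which satisfies
\[
\CEPI(\bGamma)\le\CSV(\bGamma)\le C(\bGamma)\le\CSV(\bGamma)+\tfrac12\log2 .
\]
No convexity is needed, and $\CSV$ can exceed both $\CEPI$ and $\CU$ by an
arbitrarily large amount. Our second result concerns convex admissible sets
with nonempty interior. For these, we strengthen the EPI itself, and deduce
that
\[
\CU(\bGamma)\le C(\bGamma)\le\CU(\bGamma)+1/e .
\]
We show that both $\frac12\log2$ and $1/e$ are the best possible constants
within the class (\ref{constraints}).

The closest earlier work to the second result is that of Zamir and Erez
\cite{ZE}. They showed that under a power constraint, a white Gaussian input
loses at most half a bit for arbitrary additive noise, and they compared this
with the worst loss, $1/(2e)$ nat, for colored Gaussian noise. For a general
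convex set, their argument for arbitrary noise bounds the loss of the uniform
input by $\log2$, and so does the work of Bobkov and Madiman \cite{BM} in our
setting. To our knowledge, this was the best known constant.

We stress that our gaps are additive, so they say little when the capacity is
very small. We also do not claim that $\CSV\ge\CU$ always holds, or that our
bounds beat those tailored to a particular constraint.

The article is organized as follows. Section \ref{setup} fixes the notation
and the model. Section \ref{soft} derives the soft-volume bound, its
optimality and a formula for it, followed by examples. Section \ref{uniform}
treats the uniform input, and Section \ref{conclusion} concludes. The longer
proofs are in the appendices.

\section{Notation Conventions, Setup, and Objective}
\label{setup}

\subsection{Notation Conventions}

Capital letters denote random variables, boldface denotes vectors, and
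$x_s^t=(x_s,\ldots,x_t)$. We write $\bx\bullet\by$ for the inner product,
$\|\bx\|$ for the Euclidean norm, and $d(\bu,\calS)$ for the distance from
$\bu$ to a set $\calS$. The centered ball of radius $r$ in $\reals^n$ is
$\calB_n(r)$, and $\kappa_n=\Vol\{\calB_n(1)\}$. A {\em convex body} is a
compact convex set with nonempty interior. Differential entropy is denoted by
$h(\cdot)$, and logarithms are natural.

\subsection{Setup}

The channel is $\bY=\bX+\bZ$, where $\bZ$ is independent of $\bX$ and has
i.i.d.\ $\mathcal{N}(0,\sigma^2)$ components. For a nonempty compact set
$\calS\subset\reals^n$, let $C(\calS)$ be the supremum of $I(\bX;\bY)$ over
all inputs supported in $\calS$.

Let $\calX\subseteq\reals$ be the input alphabet, and let $\calS_n$ be the set
of $\bx\in\calX^n$ that satisfy (\ref{constraints}). The costs may take the
value $+\infty$. We assume throughout that $\calS_n$ is nonempty and compact
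for all large $n$. Define
\[
C(\bGamma)\dfn\liminf_{n\to\infty}\frac{C(\calS_n)}{n},\qquad
v(\bGamma)\dfn\liminf_{n\to\infty}\frac{\log\Vol\{\calS_n\}}{n}.
\]
If the volumes are positive, let $\bU$ be uniform on $\calS_n$, and put
\[
\CU(\bGamma)\dfn\liminf_{n\to\infty}\frac{I(\bU;\bU+\bZ)}{n}.
\]
All the uniform-input bounds in \cite{MS}, including (\ref{epibound}), are
lower bounds on $\CU(\bGamma)$. These definitions, and that of $\CSV$ below,
also make sense for an arbitrary sequence of nonempty compact sets.

\subsection{Objective}

We seek volume-based lower bounds that are at least as large as
(\ref{epibound}), and whose distance from $C(\bGamma)$ is bounded
independently of the costs, the window length and the noise variance. We also
wish to find the exact worst-case distance.

\section{Soft-Volume Bounds}
\label{soft}

\subsection{The Basic Bound}

For $\gamma>0$, define the {\em soft volume} of a nonempty compact set
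$\calS\subset\reals^n$ by
\begin{align}
W_\gamma(\calS)&\dfn\left(\frac{\gamma}{2\pi}\right)^{n/2}
\int_{\reals^n}e^{-\gamma d^2(\bu,\calS)/2}\dd\bu\nonumber\\
&=\left(\frac{\gamma}{2\pi}\right)^{n/2}\int_0^\infty
\gamma re^{-\gamma r^2/2}\,\Vol\{\calS+\calB_n(r)\}\dd r.
\label{layer}
\end{align}
This is Shtarkov's integral \cite{Shtarkov} for a Gaussian model, and for
convex sets it is a rescaled Wills functional \cite{Hadwiger,Mourtada}. It
equals $1$ for a single point, and it is monotone, subadditive under unions,
and multiplicative under Cartesian products. Define
\begin{equation}
w(\gamma)\dfn\liminf_{n\to\infty}\frac{\log W_\gamma(\calS_n)}{n},\qquad
\CSV(\bGamma)\dfn\sup_{\gamma>0}\left\{w(\gamma)-\frac{\gamma\sigma^2}{2}\right\}.
\end{equation}

\begin{theorem}
\label{thm1}
For every nonempty compact $\calS\subset\reals^n$ and every $\gamma>0$,
\begin{equation}
\label{finite}
\log W_\gamma(\calS)-\frac{n\gamma\sigma^2}{2}\le C(\calS)\le
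\log W_\gamma(\calS)+\frac n2\left[\gamma\sigma^2-1-\log(\gamma\sigma^2)\right].
\end{equation}
Moreover,
\begin{equation}
\label{main}
\CEPI(\bGamma)\le\CSV(\bGamma)\le C(\bGamma)\le\CSV(\bGamma)+\tfrac12\log2.
\end{equation}
\end{theorem}

\noindent{\em Proof.}
Let $q$ be the density proportional to $e^{-\gamma d^2(\cdot,\calS)/2}$, so
that
\[
-\log q(\bu)=\log W_\gamma(\calS)+\frac n2\log\frac{2\pi}{\gamma}
+\frac\gamma2d^2(\bu,\calS).
\]
Draw $\tilde\bX$ from $q$, and let the channel input $\bX$ be the point of
$\calS$ nearest to $\tilde\bX$, with ties broken lexicographically. Put
$D=\bE\|\tilde\bX-\bX\|^2$. Then $\tilde\bX\to\bX\to\bY$ is a Markov chain, and
$\bE\|\tilde\bX-\bY\|^2=D+n\sigma^2$. We bound $h(\tilde\bX|\bY)$ by the
cross-entropy with respect to $\mathcal{N}(\bY,\gamma^{-1}I)$, and obtain
\begin{align*}
I(\bX;\bY)&\ge h(\tilde\bX)-h(\tilde\bX|\bY)\\
&\ge\left[\log W_\gamma(\calS)+\frac n2\log\frac{2\pi}{\gamma}+\frac{\gamma D}{2}\right]
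-\left[\frac n2\log\frac{2\pi}{\gamma}+\frac{\gamma(D+n\sigma^2)}{2}\right].
\end{align*}
This is the left inequality in (\ref{finite}). For the right one, every input
in $\calS$ satisfies $d(\bY,\calS)\le\|\bZ\|$, and so
\[
I(\bX;\bY)\le\bE\{-\log q(\bY)\}-h(\bZ)
\le\log W_\gamma(\calS)+\frac n2\log\frac{2\pi}{\gamma}
+\frac{n\gamma\sigma^2}{2}-\frac n2\log(2\pi e\sigma^2).
\]
At $\gamma=1/(2\sigma^2)$, the two sides of (\ref{finite}) differ by
$\frac n2\log2$. This proves the last two inequalities in (\ref{main}).

For the first one, note that $W_\gamma\ge1$ gives $\CSV\ge0$, which settles
the case $v(\bGamma)=-\infty$. Otherwise, let
$0<a\le e^{v(\bGamma)}/\sqrt{2\pi e}$ be finite, and let $r>0$. By the
Brunn--Minkowski inequality \cite{Gardner} and Stirling's formula,
\[
\Vol\{\calS_n+\calB_n(r\sqrt n)\}^{1/n}\ge
\Vol\{\calS_n\}^{1/n}+\Vol\{\calB_n(r\sqrt n)\}^{1/n}
\ge\sqrt{2\pi e}\,(a+r)-o(1).
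\]
Restricting the integral that defines $W_\gamma(\calS_n)$ to this
neighborhood gives
\[
w(\gamma)\ge\tfrac12\log(e\gamma)-\tfrac12\gamma r^2+\log(a+r).
\]
Now choose $\gamma=1/(\sigma^2+r^2)$ and $r=\sigma^2/a$. Then
\[
\CSV(\bGamma)\ge\log\frac{a+r}{\sqrt{\sigma^2+r^2}}
=\frac12\log\left(1+\frac{a^2}{\sigma^2}\right).\qquad\Box
\]

The next theorem, proved in Appendix A, shows that the half bit is not an
artifact of this derivation.

\begin{theorem}
\label{thm2}
Let $\sigma>0$ and $\epsilon>0$.
\begin{enumerate}
\item There is a single sliding-window constraint, over a finite alphabet, for
which $C\ge\CSV+\frac12\log2-\epsilon$.
\item There are two sequences of compact sets that have the same volume
exponent and the same function $w(\cdot)$, but whose capacities differ by at
least $\frac12\log2-\epsilon$.
\end{enumerate}
\end{theorem}

Three comments are in order.\\

\noindent
1. {\em Size of the improvement.} Let the only constraint be that $\calX$ is
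the union of $[0,1]$ and $M-1$ very short intervals, all far apart. The uniform
input almost never uses the short intervals. As their lengths shrink and their
distances grow, $\CEPI\le\CU\le\frac12\log[1+1/(12\sigma^2)]+o(1)$, whereas
$C\ge\log M-o(1)$. By (\ref{main}), $\CSV-\CU$ is therefore unbounded in $M$.\\

\noindent
2. {\em Discrete alphabets.} The EPI is not used in the proof. Unlike
(\ref{epibound}), the bound remains informative when $\calS_n$ has zero
volume.\\

\noindent
3. {\em Origins.} Passing from $\bX$ to a continuous vector $\tilde\bX$ is the
device of Ozarow and Wyner \cite{OW}, which was used with an input-dependent
dither in \cite{TKB}. The projected input was proposed as a Bayesian prior in
\cite{Quinn,AM}. The upper bound in (\ref{finite}) is a dual bound in the
spirit of the neighborhood bound of \cite{JA}. What is new is the conclusion
(\ref{main}) and its optimality.

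\subsection{Soft Volume Exponents}

The exponent $w(\gamma)$ has a Legendre representation like that of
$v(\bGamma)$ in \cite[Lemma 1]{MS}. Let $\bPhi_n(\bx)$ be the vector of the
$k$ sums in (\ref{constraints}), with empty sums equal to zero, and let
$\bone=(1,\ldots,1)$. For $\btheta\in[0,\infty)^k$, define
\[
\Xi_n(\btheta,\gamma)\dfn\left(\frac{\gamma}{2\pi}\right)^{n/2}\int_{\reals^n}
\exp\left\{-\min_{\bx\in\calX^n}\left[\btheta\bullet\bPhi_n(\bx)
+\frac\gamma2\|\bu-\bx\|^2\right]\right\}\dd\bu.
\]
The following lemma is proved in Appendix B.

\begin{lemma}
\label{lem1}
Let $\calX$ be compact, and let the costs be bounded and lower semicontinuous.
Assume that, for some $\delta>0$, the constraints with limits
$\bGamma-\delta\bone$ can be met for all large $n$. Then
$\psi(\btheta,\gamma)=\lim_n\frac1n\log\Xi_n(\btheta,\gamma)$ exists, and for
every $n$,
\begin{equation}
\label{blockerror}
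\left|\psi(\btheta,\gamma)-\frac{\log\Xi_n(\btheta,\gamma)}{n}\right|
\le\frac{m-1}{n}\sum_{j=1}^k\theta_j\sup|\phi_j|.
\end{equation}
Furthermore,
\begin{equation}
\label{legendre}
w(\gamma)=\min_{\btheta\in[0,\infty)^k}
\{\btheta\bullet\bGamma+\psi(\btheta,\gamma)\}.
\end{equation}
\end{lemma}

For $m=1$, we have $\psi=\log\Xi_1$, a one-dimensional integral. The only
parameter added to those of (\ref{epibound}) is $\gamma$, and every value of
it gives a valid bound. For $m\ge2$, (\ref{blockerror}) turns any fixed block
length into a valid bound.

A simpler estimate is available when $\calS_n\subseteq[-A,A]^n$. Let
$\tilde X_t$ be i.i.d.\ with density proportional to
$e^{-\gamma d^2(\cdot,[-A,A])/2}$, and let $X_t$ be $\tilde X_t$ clipped to
$[-A,A]$. Whenever $\bX\in\calS_n$, the distances from $\tilde\bX$ to
$\calS_n$ and to the cube coincide. Hence
\begin{equation}
\label{clip}
W_\gamma(\calS_n)\ge\left(1+2A\sqrt{\frac{\gamma}{2\pi}}\right)^n
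\Pr\{\bX\in\calS_n\}.
\end{equation}
The law of $X_t$ is uniform on $(-A,A)$ apart from two atoms at $\pm A$. Thus
the last probability can be treated by the integral operators of \cite{MS},
with these atoms added to the Lebesgue measure.

\subsection{Some Examples}

\noindent
{\bf Example 1 -- peak and average power constraints.}
For the peak constraint alone, (\ref{clip}) is an equality. Put
$b=(A/\sigma)\sqrt{2/\pi}$ and $\tau=\sigma\sqrt\gamma$. Then
\begin{equation}
\label{closed}
\CSV=\max_{\tau>0}\left\{\log(1+b\tau)-\frac{\tau^2}{2}\right\}
=\log s-\frac{s-1}{2s},\qquad s=\frac{1+\sqrt{1+4b^2}}{2}.
\end{equation}
At the optimum, the atoms have total mass $1/s$, so
$\bE X_t^2=A^2(s+2)/(3s)$. If $s>4$, the law of large numbers shows that
(\ref{closed}) stays valid under the additional power constraint $P=A^2/2$.
This is the case evaluated in \cite{MS}. In nats, the comparison is as follows.
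\begin{center}
\begin{tabular}{c|ccc}
$P/\sigma^2$ & EPI bound \cite{MS} & uniform-input bound \cite{MS} & eq.\ (\ref{closed})\\
\hline
10 dB & 0.8688 & 0.9743 & 1.0336\\
12 dB & 1.0655 & 1.1626 & 1.2130
\end{tabular}
\end{center}
A numerically tuned nonuniform input in \cite{MS} reaches $1.0393$ at 10 dB,
slightly above the closed form (\ref{closed}). $\Box$\\

\noindent
{\bf Example 2 -- a peak constraint with a limit on sign changes.}
Let $|x_t|\le A$, and allow at most $n\alpha$ indices with $x_tx_{t-1}<0$,
where $0<\alpha\le\frac12$. This constraint has memory and is not convex. The
signs of the clipped symbols are independent and fair. So, with $h_2$ the
binary entropy function, (\ref{clip}) gives
\[
\CSV\ge\log s-\frac{s-1}{2s}+h_2(\alpha)-\log2,
\]
whereas $v=\log A+h_2(\alpha)$. For $A^2/\sigma^2=20$ and $\alpha=0.1$, this
yields $\CSV\ge0.665$, compared with $\CEPI\approx0.588$. $\Box$

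\section{The Mutual Information of the Uniform Input}
\label{uniform}

By comment 1 above, the uniform input can be arbitrarily bad in general. In
this section, the admissible set is a convex body $\calK\subset\reals^n$, and
$\bU$ is uniform on $\calK$. Convexity holds, for any window length, when
$\calX$ is an interval and the costs are convex.

\subsection{Elementary Background}

The intrinsic volumes $V_0(\calK),\ldots,V_n(\calK)$ are the coefficients in
Steiner's formula \cite{Schneider},
\[
\Vol\{\calK+\calB_n(r)\}=\sum_{i=0}^nV_i(\calK)\kappa_{n-i}r^{n-i}.
\]
They are positive and continuous in the Hausdorff metric, $V_i$ is homogeneous
of degree $i$, $V_0=1$, and $V_n$ is the volume. By (\ref{layer}), for
$\alpha\ge0$ and $\beta>0$,
\begin{equation}
\label{hadwiger}
\int_{\reals^n}e^{-d^2(\bu,\alpha\calK)/(2\beta)}\dd\bu
=\sum_{i=0}^nV_i(\calK)\alpha^i(2\pi\beta)^{(n-i)/2}.
\end{equation}
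We also use the Pr\'ekopa--Leindler inequality \cite{Gardner}. If
$0<\lambda<1$, and nonnegative measurable functions satisfy
$F((1-\lambda)\by+\lambda\bu)\ge F_0(\by)^{1-\lambda}F_1(\bu)^\lambda$ for all
$\by,\bu$, then $\int F\ge(\int F_0)^{1-\lambda}(\int F_1)^\lambda$. It implies
that convolutions of log-concave densities are log-concave.

\subsection{A Family of Entropy Power Inequalities}

Put $c_0=0$ and $c_i=\log V_i(\calK)-i\log(n/i)$ for $1\le i\le n$.

\begin{theorem}
\label{thm3}
Let $\bU$ be uniform on a convex body $\calK\subset\reals^n$. For every
$i=0,1,\ldots,n-1$,
\begin{equation}
\label{newepi}
\exp\left\{\frac{2[h(\bU+\bZ)-c_i]}{n-i}\right\}\ge
\exp\left\{\frac{2[h(\bU)-c_i]}{n-i}\right\}+2\pi e\sigma^2.
\end{equation}
In particular,
\begin{equation}
\label{ulower}
I(\bU;\bU+\bZ)\ge\max_{0\le i\le n}\left\{c_i-\frac i2\log(2\pi e\sigma^2)\right\}.
\end{equation}
\end{theorem}

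The case $i=0$ is the EPI that underlies (\ref{epibound}). In the proof,
Step 2 is the Euclidean logarithmic Sobolev inequality for a convex cost
\cite{Gentil}, derived by the method of \cite{BL}, and the integration in
Step 3 follows Stam \cite{Stam}. The new ingredient is the choice of a cost
that couples the shape of $\calK$ with the noise.\\

\noindent{\em Proof.}
For $t>0$, let $\bY_t$ be $\bU$ plus white Gaussian noise of variance $t$.
Denote the noise density by $\varphi_t$, and the density of $\bY_t$ by
$f=e^{-g}$. The function $g$ is smooth and convex. Its gradient
$\rho(\by)=(\by-\bE\{\bU|\bY_t=\by\})/t$ grows at most linearly, and $f$ has
Gaussian tails. Let $J(t)=\bE\|\rho(\bY_t)\|^2$, and let
$s_\calK(\bp)=\max_{\bx\in\calK}\bp\bullet\bx$ be the support function.

{\em Step 1.} Let $\nu(\bx)$ be the outer unit normal of $\calK$, which exists
at almost every boundary point. The divergence theorem gives
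\[
f(\by)\rho(\by)=-\nabla f(\by)
=\frac{1}{\Vol\{\calK\}}\int_{\partial\calK}\varphi_t(\by-\bx)\nu(\bx)\dd S(\bx).
\]
Apply the sublinear function $s_\calK$ and integrate over $\by$. Since
$s_\calK(\nu(\bx))=\bx\bullet\nu(\bx)$, we get
\begin{equation}
\label{score}
\bE\{s_\calK(\rho(\bY_t))\}\le
\frac{1}{\Vol\{\calK\}}\int_{\partial\calK}\bx\bullet\nu(\bx)\dd S(\bx)=n.
\end{equation}

{\em Step 2.} Fix $\alpha\ge0$ and $\beta>0$, and put
\[
L(\bu)=\frac{d^2(\bu,\alpha\calK)}{2\beta},\qquad
L^*(\bp)=\alpha s_\calK(\bp)+\frac\beta2\|\bp\|^2 .
\]
Splitting $\bu$ into its projection on $\alpha\calK$ and a remainder shows that
$L(\bu)\ge\bp\bullet\bu-L^*(\bp)$ for all $\bp$. For
$\bz=(1-\lambda)\by+\lambda\bu$, use this with $\bp=\rho(\bz)$, together with
$g(\by)\ge g(\bz)+\rho(\bz)\bullet(\by-\bz)$. The result is
\[
(1-\lambda)g(\by)+\lambda L(\bu)\ge g(\bz)-\lambda R(\bz),\qquad
R(\bz)\dfn g(\bz)-\rho(\bz)\bullet\bz+L^*(\rho(\bz)).
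\]
The Pr\'ekopa--Leindler inequality now gives
$\bE\{e^{\lambda R(\bY_t)}\}\ge(\int e^{-L})^\lambda$. Take logarithms, divide
by $\lambda$, and let $\lambda\downarrow0$. The left side tends to
$\bE\{R(\bY_t)\}$, because $|R|$ grows at most quadratically and $f$ has
Gaussian tails. Integration by parts gives
$\bE\{\rho(\bY_t)\bullet\bY_t\}=n$. With (\ref{score}), we obtain
\begin{equation}
\label{lsi}
\log\int_{\reals^n}e^{-L(\bu)}\dd\bu\le h(\bY_t)-n+\alpha n+\frac\beta2J(t).
\end{equation}

{\em Step 3.} Let $\ell=n-i$. On the left side of (\ref{lsi}), keep only the
$i$th term of (\ref{hadwiger}), and choose $\alpha=i/n$ and $\beta=\ell/J(t)$.
This yields
\begin{equation}
\label{iso}
h(\bY_t)\ge c_i+\frac\ell2\log\frac{2\pi e\ell}{J(t)}.
\end{equation}
Put $N(t)=\exp\{2[h(\bY_t)-c_i]/\ell\}$. By de Bruijn's identity \cite{CT},
$\dd h(\bY_t)/\dd t=J(t)/2$. Hence $N'(t)=N(t)J(t)/\ell$, which is at least
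$2\pi e$ by (\ref{iso}). Integrate from $\epsilon$ to $\sigma^2$, use
$h(\bY_\epsilon)\ge h(\bU)$, and let $\epsilon\downarrow0$. This proves
(\ref{newepi}).

Dropping the first term on the right of (\ref{newepi}) gives the terms $i<n$
of (\ref{ulower}). The term $i=n$ follows from $h(\bU+\bZ)\ge h(\bU)=c_n$.
$\Box$\\

\noindent
{\bf Example 3 -- the peak constraint revisited.}
For the cube, $V_i=\binom ni(2A)^i$. Letting $(n-i)/n\to\delta$ in
(\ref{newepi}) gives
\[
\CU\ge\log\frac{2A}{\sqrt{2\pi e\sigma^2}}+\max_{0<\delta\le1}
\frac\delta2\log\left(1+\frac{\pi e\sigma^2}{2A^2\delta^2}\right).
\]
The choice $\delta=1$ is the EPI bound, whose second term is of order
$\sigma^2/A^2$ for small $\sigma$. The maximum is of order $\sigma/A$. For
$A^2/\sigma^2=20$, the choice $\delta=1/4$ raises the bound from $0.8688$ to
$0.9577$. $\Box$

\subsection{The Gap to Capacity}

To see how tight (\ref{ulower}) is, we need a converse in terms of the same
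quantities. The following lemma is the convex-body form of the dual bounds for
intervals and balls in \cite{McK,TKB}. We use it only as a tool, and prove it
in Appendix C.

\begin{lemma}
\label{lem2}
Every convex body satisfies
$C(\calK)\le\log\sum_{i=0}^nV_i(\calK)(2\pi e\sigma^2)^{-i/2}$.
\end{lemma}

\begin{theorem}
\label{thm4}
\mbox{}
\begin{enumerate}
\item Let $\bU$ be uniform on a convex body $\calK\subset\reals^n$. For every
real matrix $H$ with $n$ columns and every input $\bX$ supported in $\calK$,
\begin{equation}
\label{oneovere}
I(\bX;H\bX+\bZ)\le I(\bU;H\bU+\bZ)+\frac ne.
\end{equation}
In particular, if $\calS_n$ is a convex body for all large $n$, then
$\CU(\bGamma)\le C(\bGamma)\le\CU(\bGamma)+1/e$.
\item For all $\sigma>0$ and $\epsilon>0$, there is a single convex
sliding-window constraint, whose admissible sets are convex bodies, for which
$C\ge\CU+1/e-\epsilon$.
\end{enumerate}
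\end{theorem}

\noindent{\em Proof of part 1.}
First let $H$ be the identity, and let $B$ denote the right side of
(\ref{ulower}). By the definition of $c_i$, and since $i\log(n/i)\le n/e$,
each term of the sum in Lemma \ref{lem2} is at most $e^{B+n/e}$. Thus
\begin{equation}
\label{almost}
C(\calK)\le B+\frac ne+\log(n+1)\le I(\bU;\bU+\bZ)+\frac ne+\log(n+1).
\end{equation}
Apply this to the Cartesian power $\calK^N$. Its capacity is at least
$NC(\calK)$, and its uniform input has mutual information $NI(\bU;\bU+\bZ)$.
Dividing by $N$ and letting $N\to\infty$ removes the logarithmic term.

For a general $H$, the mutual information depends on $H$ only through $H^TH$,
so we may replace $H$ by $(H^TH)^{1/2}$. If this matrix is invertible, apply
the first case to the image of $\calK$. Otherwise, give the receiver the
additional observation $\sqrt\epsilon\bX+\bZ'$, where $\bZ'$ is independent
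white noise of variance $\sigma^2$. This replaces $H^TH$ by
$H^TH+\epsilon I$. It does not decrease the left side of (\ref{oneovere}), and
it increases the right side by at most $\epsilon\bE\|\bU\|^2/(2\sigma^2)$.
Let $\epsilon\downarrow0$. $\Box$\\

Part 2 is proved in Appendix D. We add two comments.\\

\noindent
1. {\em Memory in the constraint and in the channel.} By (\ref{almost}), the
geometric bound (\ref{ulower}) is itself within $1/e+o(1)$ per symbol of
capacity, whatever the window length. The matrix $H$ accommodates intersymbol
interference and, after whitening, nonsingular colored Gaussian noise.\\

\noindent
2. {\em No fixed input has a better constant.} Let
$\calK=\{\bx:\sum_t|x_t|\le1\}$, let $\bX$ be any input in $\calK$, and let
$i=\lfloor n/e\rfloor\ge1$. Let $H$ select the $i$ coordinates with the
smallest $\bE|X_t|$, whose average is then at most $1/n$. The maximum entropy
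property of the Laplace law gives $h(H\bX+\bZ)\le i\log[2e(1/n+\sigma)]$. An
input that is uniform on the corresponding $i$-dimensional section of $\calK$
has output entropy at least $\log(2^i/i!)$. As $\sigma\to0$, the loss of $\bX$
is thus at least $i\log(n/e)-\log i!=n/e-O(\log n)$. So no input chosen without
knowledge of $H$ improves the constant in (\ref{oneovere}).

\section{Summary and Conclusion}
\label{conclusion}

For pointwise constraints with nonempty compact admissible sets, the soft
volume gives a lower bound that dominates the EPI bound of \cite{MS} and
determines the capacity to within half a bit. When these sets are convex
bodies, the uniform input obeys a strengthened EPI and is within $1/e$ nat of
capacity. Both constants are optimal. Some questions remain open:
\begin{enumerate}
\item Does (\ref{oneovere}) hold for non-Gaussian additive noise?
\item For which sliding-window costs is $\psi(\btheta,\gamma)$ exactly the
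logarithm of the spectral radius of a simple operator?
\item What is the worst-case loss of the projected input of Section
\ref{soft}, if its mutual information is evaluated exactly?
\end{enumerate}

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\em Proof of Theorem \ref{thm2}.}
By scaling, let $\sigma=1$. Fix an integer $a\ge2$ and $\delta>0$. Since
$\log a<\frac12\log(1+a^2)$, the coding theorem and Fano's inequality provide,
for large $N$, a code of $a^N$ words in $\calB_N(a\sqrt N)$ whose uniform
input has mutual information at least $(N+1)(\log a-\delta)$.

Choose a marker, namely a real number that occurs in no codeword. A block is
the marker followed by a codeword, so it has length $m=N+1$. Let $\phi$ be zero
on those words of length $m$ that occur in a concatenation of blocks, and
$+\infty$ on all others, and let $\Gamma=0$. Every admissible window contains
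exactly one marker, so the markers recur with period $m$. It follows that, for
$n\ge m$, $\calS_n$ consists of the length-$n$ subwords of concatenations of
blocks. Sending independent codewords shows that $C\ge\log a-\delta$.

Below, $c$ and $c'$ do not depend on $n$, $r$ or $\gamma$. A word in $\calS_n$
has one of $m$ possible marker phases, and it meets at most $n/m+2$ blocks.
Hence $|\calS_n|\le ca^n$, and $\calS_n$ is covered by $m$ balls of radius
$a\sqrt{n+2m}$, one for each phase. Since $(1+2m/n)^{n/2}\le e^m$, and a
minimum is at most an average,
\[
\Vol\{\calS_n+\calB_n(r)\}\le c'\kappa_n\left(\min\{ar,\,a\sqrt n+r\}\right)^n
\le c'\left(\frac{a+1}{2}\right)^n\kappa_n(\sqrt n+r)^n .
\]
With $M_n=\lceil((a+1)/2)^n\rceil$, eq.\ (\ref{layer}) then gives, for all
$\gamma$,
\begin{equation}
\label{compare}
W_\gamma(\calS_n)\le c'M_nW_\gamma(\calB_n(\sqrt n)).
\end{equation}

Let $\calT_n$ be a union of $M_n$ balls of radius $\sqrt n$, placed so far
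apart that $W_\gamma(\calT_n)\ge\frac12M_nW_\gamma(\calB_n(\sqrt n))$ for all
$\gamma\in[1/n,n]$. This is possible because the integral for one ball
converges uniformly over that range of $\gamma$. Revealing to the receiver
which ball was used shows that $C(\calT_n)\le\log M_n+\frac n2\log2$. Hence the
capacity of the sequence $\{\calT_n\}$ is at most
\begin{equation}
\label{capT}
\log a-\tfrac12\log2+\log(1+1/a).
\end{equation}
By (\ref{compare}), the function $w$ of $\{\calS_n\}$ is at most that of
$\{\calT_n\}$. By Theorem \ref{thm1}, $\CSV$ of $\{\calS_n\}$ is therefore at
most (\ref{capT}). Taking $a$ large and $\delta$ small proves part 1.

For part 2, subadditivity and (\ref{compare}) show that
$\{\calS_n\cup\calT_n\}$ and $\{\calT_n\}$ have the same function $w$. They
have the same volumes, since $\calS_n$ is finite. The first sequence has
capacity at least $\log a-\delta$, and the second at most (\ref{capT}). $\Box$

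\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\em Proof of Lemma \ref{lem1}.}
At most $m-1$ windows straddle the junction of two words. Therefore
\[
|\log\Xi_{n+n'}-\log\Xi_n-\log\Xi_{n'}|\le(m-1)\sum_j\theta_j\sup|\phi_j|.
\]
Fekete's lemma, applied in both directions, gives the limit and
(\ref{blockerror}). Since $\btheta\bullet\bPhi_n\le n\btheta\bullet\bGamma$ on
$\calS_n$, we also have $W_\gamma(\calS_n)\le e^{n\btheta\bullet\bGamma}\Xi_n$.
Thus $w(\gamma)\le\btheta\bullet\bGamma+\psi(\btheta,\gamma)$ for every
$\btheta$.

For the reverse inequality, let $\calS_n(\bG)$ be the admissible set with
limits $\bG\in\reals^k$, let $W_\gamma(\emptyset)=0$, and define
\[
a(\bG)=\inf_{\delta>0}\limsup_{n\to\infty}
\frac1n\log W_\gamma(\calS_n(\bG+\delta\bone)).
\]
This function is nondecreasing and at most $\log W_\gamma(\calX)$. We claim
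that if $a(\bG)$ and $a(\bG')$ are finite, $0\le\lambda\le1$ and $\delta>0$,
then
\begin{equation}
\label{concat}
\liminf_{n\to\infty}\frac1n\log W_\gamma\big(\calS_n(\lambda\bG+(1-\lambda)\bG'
+2\delta\bone)\big)\ge\lambda a(\bG)+(1-\lambda)a(\bG').
\end{equation}
Indeed, for any $\epsilon>0$ there are arbitrarily large $N$ with
$\log W_\gamma(\calS_N(\bG+\delta\bone))\ge N[a(\bG)-\epsilon]$, and likewise
$N'$ for $\bG'$. Concatenate $\lfloor\lambda n/N\rfloor$ words of the first set
and $\lfloor(1-\lambda)n/N'\rfloor$ words of the second, and pad with a fixed
letter. At most $(m-1)(n/N+n/N')+O(1)$ windows do not lie inside one word. For
large $N$, $N'$ and $n$, the concatenation therefore belongs to the set in
(\ref{concat}). The claim follows because $W_\gamma$ is multiplicative.

By (\ref{concat}), $a$ is concave and $a(\bGamma-2\delta\bone)\le w(\gamma)$
for every $\delta>0$. By the feasibility assumption, $a\ge0$ near $\bGamma$. So
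$a$ is continuous at $\bGamma$, which gives $a(\bGamma)\le w(\gamma)$. It also
has a supergradient $\btheta$ there, which is nonnegative by monotonicity:
\[
a(\bG)\le a(\bGamma)+\btheta\bullet(\bG-\bGamma)\qquad\mbox{for all }\bG.
\]
Cover the bounded range of $\bPhi_n/n$ by finitely many cubes of side
$\delta$, independent of $n$, and let $\bG$ run over their upper corners. Then
\[
\Xi_n(\btheta,\gamma)\le\sum_{\bG}e^{-n\btheta\bullet(\bG-\delta\bone)}
W_\gamma(\calS_n(\bG)),
\]
and so $\psi(\btheta,\gamma)\le
a(\bGamma)-\btheta\bullet\bGamma+\delta\,\btheta\bullet\bone$. Letting
$\delta\downarrow0$ proves (\ref{legendre}). $\Box$

\section*{Appendix C}

\noindent{\em Proof of Lemma \ref{lem2}.}
By scaling, let $\sigma=1$. By approximating $\calK$ from outside, we may
assume that it is a polytope. Let $\Pi$ be the nearest-point map onto $\calK$,
and let $r(\by)=\by-\Pi(\by)$, which is Lipschitz.

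Let $\mathcal{E}_i$ be the set of $\by$ for which $\Pi(\by)$ lies in the
relative interior of an $i$-dimensional face. It is the union of the orthogonal
sums of these relative interiors with their normal cones. Hence
$\operatorname{div}r=n-i$ almost everywhere on $\mathcal{E}_i$. Also,
$\int_{\mathcal{E}_i}e^{-\|r\|^2/2}$ is homogeneous of degree $i$ in $\calK$,
so by (\ref{hadwiger}) it equals $V_i(\calK)(2\pi)^{(n-i)/2}$. It follows that
\[
q(\by)=\frac1T\exp\left\{\frac{\operatorname{div}r(\by)-\|r(\by)\|^2}{2}\right\},
\qquad T=\sum_{i=0}^nV_i(\calK)(2\pi e)^{(n-i)/2},
\]
is a probability density. For $\bx\in\calK$ and $\bY=\bx+\bZ$, Gaussian
integration by parts gives
$\bE\{\operatorname{div}r(\bY)\}=\bE\{\bZ\bullet r(\bY)\}$. Therefore
\[
\bE\{\|r(\bY)\|^2-\operatorname{div}r(\bY)\}
=\bE\{(\bY-\Pi(\bY))\bullet(\bx-\Pi(\bY))\}\le0,
\]
where the inequality is the defining property of the projection onto a convex
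set. Every input in $\calK$ thus has $h(\bY)\le\bE\{-\log q(\bY)\}\le\log T$.
Subtracting $\frac n2\log(2\pi e)$ completes the proof. $\Box$

\section*{Appendix D}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\em Proof of part 2 of Theorem \ref{thm4}.}
Let $\sigma=1$ and $\mu=1/e$, and fix $A,\eta>0$. Let $P$ be the orthogonal
projection of $\reals^m$ onto the discrete Fourier frequencies $\omega$ with
$|\omega|\le\pi\mu$, and let $P'=I-P$. The rank of $P$ is $\mu m+O(1)$. Take
$\Gamma=1$ and
\[
\phi(\bz)=\frac{1}{\sqrt m}\left(\frac{\|P\bz\|}{A}+\frac{\|P'\bz\|}{\eta}\right).
\]
This is a norm, so $\calS_n$ is a convex body for $n\ge m$. Below, $o(1)$ refers
to the limit $n\to\infty$ followed by $m\to\infty$. Put
\[
F(a,b)=\frac12\log(2\pi e)+\mu\log\frac{a}{\sqrt\mu}
+(1-\mu)\log\frac{b}{\sqrt{1-\mu}}.
\]

{\em Lower bounds on volume and capacity.} Let $a,b>0$ satisfy
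$a/A+b/\eta<1$. Let $\{X_t\}$ be the zero-mean stationary Gaussian process with
spectral density $a^2/\mu$ for $|\omega|\le\pi\mu$ and $b^2/(1-\mu)$ elsewhere.
The variances of the Fourier coefficients of $X_1^m$ are Fej\'er means of this
density. They are bounded, and they converge uniformly away from its two jumps.
Hence $\bE\|PX_1^m\|^2/m\to a^2$ and $\bE\|P'X_1^m\|^2/m\to b^2$, so that
$\bE\phi(X_1^m)<1$ for large $m$. For such $m$, the ergodic theorem gives
$p_n=\Pr\{X_1^n\notin\calS_n\}\to0$.

By Szeg\H{o}'s theorem \cite{Gray}, the process has entropy rate $F(a,b)$, and
its information rate over the channel is at least $\mu\log(a/\sqrt\mu)$. The
logarithm of the density of $X_1^n$, evaluated at $X_1^n$, has variance $n/2$.
So, with probability tending to one, $X_1^n$ lies in $\calS_n$ and its density
is at most $\exp\{-h(X_1^n)+n^{2/3}\}$. This gives $v\ge F(a,b)$. Next,
conditioning on whether $X_1^n\in\calS_n$ gives
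\[
I(X_1^n;Y_1^n)\le\log2+C(\calS_n)
+\frac{np_n}{2}\log\left(1+\frac{\bE X_1^2}{p_n}\right),
\]
and so $C\ge\mu\log(a/\sqrt\mu)$. Letting $(a,b)$ approach
$(\mu A,(1-\mu)\eta)$ in the first bound and $(A,0)$ in the second, we get
\begin{equation}
\label{Dlower}
v\ge F(\mu A,(1-\mu)\eta)-o(1),\qquad C\ge\mu\log\frac{A}{\sqrt\mu}-o(1).
\end{equation}

{\em Upper bound for the uniform input.} Let $\bU$ be uniform on $\calS_n$.
Sort the windows by their position modulo $m$. One of the $m$ classes has total
expected cost at most $n/m$. Its windows are disjoint, and they cover all but
fewer than $2m$ coordinates. Let $s$ and $s'$ be the averages, over the windows
$\bU'$ of this class, of $\bE\|P\bU'\|/(A\sqrt m)$ and
$\bE\|P'\bU'\|/(\eta\sqrt m)$, respectively. Then $s+s'\le1+o(1)$.

Comparison with a density proportional to $e^{-\lambda\|\bz\|}$ shows that a
random vector in $\reals^\ell$ with expected norm $a$ has entropy at most
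\begin{equation}
\label{maxent}
\log\left[\kappa_\ell\,\ell!\left(\frac{ea}{\ell}\right)^\ell\right]
=\ell\log\left(a\sqrt{\frac{2\pi e}{\ell}}\right)+O(1).
\end{equation}
Apply this to both projections of every window in the class, and use the
subadditivity of entropy and the concavity of the logarithm. For fixed $m$, the
uncovered coordinates have magnitude $O(n)$, so they contribute $O(\log n)$.
Since $h(\bU)=\log\Vol\{\calS_n\}$, the first bound in (\ref{Dlower}) shows that
every limit point of $(s,s')$ satisfies
\[
\mu\log s+(1-\mu)\log s'\ge\mu\log\mu+(1-\mu)\log(1-\mu),\qquad s+s'\le1.
\]
This forces $s=\mu$ and $s'=1-\mu$.

Consequently, the two projections of the windows of $\bU+\bZ$ have average
expected norms at most $(\mu A+1+o(1))\sqrt m$ and
$(\eta+\sqrt{1-\mu}+o(1))\sqrt m$. A second application of (\ref{maxent}) gives
\[
\CU\le F(\mu A+1,\,\eta+\sqrt{1-\mu})-\tfrac12\log(2\pi e)+o(1)
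\le\mu\log\frac{\mu A+1}{\sqrt\mu}+\eta+o(1).
\]
Together with (\ref{Dlower}), this yields
\[
C-\CU\ge\mu\log\frac{A}{\mu A+1}-\eta-o(1).
\]
For $A$ large, $\eta$ small, and then $m$ large, the right side is arbitrarily
close to $\mu\log(1/\mu)=1/e$. $\Box$

\end{document}
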